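# `cmegrow`: polynomial-time recovery of logarithmic-order conditional effect models from equicorrelated factors, with a matching statistical query bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional main effect (CME) of order $d$ is the effect of one binary factor at fixed levels of $d-1$ others. We show that correlation among $p$ factors can remove the need to search through all such effects. Assume the equicorrelated latent Gaussian model, with correlation $\rho>0$ bounded away from one, and sub-Gaussian noise of constant variance. Then every sum of $s$ CMEs with bounded coefficients can be estimated uniformly, in time nearly linear in $p$ and polynomial in $s$ and $e^{\kappa}$, where $\kappa=d\log\{2+1/(\rho d)\}$. No heredity assumption is needed, because we prove that a form of heredity always holds for squared residuals. For models of polynomial size and growing order, the condition $\kappa=O(\log p)$ is necessary and sufficient for an efficient statistical query method to exist. As a consequence, all decision trees of depth $O(\log p)$ are exactly learnable in polynomial time, with random label noise, at every fixed $\rho\in(0,1)$. For known one-factor models with bounded parameters and loadings bounded away from zero, we obtain time $p^{O(\sqrt d)}$ for models of polynomial size and order $d=O(\log p)$.

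## 1 Introduction

This paper studies the cost of fitting models built from *conditional main effects* (CMEs) of high order. The CME $A|B+$ equals the effect of $A$ when $B$ is at level $+$, and is zero otherwise. The third-order effect $A|B{+}C{-}$ acts only when $B$ is present and $C$ is absent. Such effects describe a gene with several activators and inhibitors. They also describe the splits of a regression tree.

Wu (2015) and Su and Wu (2017) developed CMEs for designed experiments. Mak and Wu (2019) carried them over to observational data with the method `cmenet`, which Xie and Deng (2026) extended to generalized linear models. Mak and Wu analyzed an equicorrelated latent model for the factors, in which collinearity can make the LASSO inconsistent. They left higher-order CMEs as future work and named computation as the main obstacle.

For independent, balanced factors this obstacle is real. A pure $d$-factor interaction is a sum of $2^{d-1}$ CMEs, and finding it by statistical queries costs $\binom pd^{\Omega(1)}$ (Blum et al., 1994). The usual remedy is to assume *effect heredity*, so that high-order effects can be reached through active effects of lower order.

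We show that the latent correlation itself supplies a substitute for heredity. Put
$$\kappa=\kappa(d,\rho)=d\log\Big(2+\frac1{\rho d}\Big),\qquad \kappa(d,0)=\infty. \tag{1}$$
Consider models of polynomial size and order $d\to\infty$, with noise of constant variance and $\rho$ bounded away from one. If $\kappa=O(\log p)$, a sequence of small least squares fits recovers the regression function of *every* such model in polynomial time. Otherwise no efficient statistical query method does. A correlation as weak as $1/\log p$ thus makes all orders $d=O(\log p)$ tractable, and no fixed correlation extends this range.

The closest earlier results come from learning theory.

- Arpe and Mossel (2008) use samples at several common biases to learn Boolean functions of few variables. We borrow their idea of treating a mean as a polynomial in the bias and differentiating it. Their cost is exponential in the number of relevant factors, whereas our models may involve all $p$ factors. Medvedev et al. (2026) design training distributions for such functions and for parities.
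- Kalai and Teng (2008) learn any given decision tree, of any depth, under *most* product distributions. We borrow their search, which grows a set one factor at a time. Their proof requires independent random perturbations of the $p$ marginals, while ours applies to all models under one fixed, symmetric design.
- Andoni et al. (2014) use squared residuals to learn sparse polynomials in independent continuous variables. They detect even powers of a variable, which is impossible when $x_j^2=1$. In statistics, the link between omitted interactions and dispersion appears in Box and Meyer (1986) and Paré et al. (2010).

To our knowledge, the best earlier bounds for logarithmic-depth trees under the equicorrelated design are quasi-polynomial (Ehrenfeucht and Haussler, 1989; Feldman and Kothari, 2015).

Section 2 sets up the problem and shows why inner products with the response are insufficient. Section 3 presents the heredity theorem. Section 4 gives the algorithm and its guarantees, Section 5 the matching lower bound, and Section 6 some open questions. Proofs are in the Appendix.

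## 2 Background and motivation

### 2.1 Higher-order CMEs

Let $x\in\{-1,+1\}^p$ be the vector of factors, and write $u_j=(1+x_j)/2$.

**Definition 1 (CME of order $k$).** A CME of order $k$ is a function $x_j\prod_{l\in K}\mathbf 1\{x_l=z_l\}$, where $j\notin K$, $|K|=k-1$ and $z_l\in\{-1,+1\}$. Its *factor set* is $K\cup\{j\}$. The class $\mathcal M(s,d)$ consists of the functions $f=\beta_0+\sum_{i=1}^s\beta_i\phi_i$, where all $|\beta_i|\le1$ and each $\phi_i$ is a CME of order at most $d$.

Orders one and two give the effects used by `cmenet`. A tree with at most $s$ leaves, depth $d$ and values in $[-1,1]$ also belongs to $\mathcal M(s,d)$. To see this, give each internal node the average of its children's values. A node that splits on $x_j$ then contributes the CME of $x_j$ given the path to that node, with half the difference of its children as coefficient.

CME representations are not unique, so we work with the unique expansion
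$$g=\sum_T g_Tu^T,\qquad u^T=\prod_{j\in T}u_j,\qquad \|g\|_1=\sum_T|g_T|\ \ge\ \max_x|g(x)|.$$
We call $T$ a *monomial* of $g$ if $g_T\neq0$. For $f\in\mathcal M(s,d)$, let $\mathcal D$ be the family of all subsets of its factor sets, and let $\mathcal D_2=\{A\cup B:A,B\in\mathcal D\}$. Both families are closed under taking subsets, and all monomials of $f$ lie in $\mathcal D$. With $m=s2^d$,
$$|\mathcal D|\le m,\qquad |\mathcal D_2|\le m^2,\qquad \|f\|_1\le1+3s2^{d-1}\le2m. \tag{2}$$

### 2.2 The latent model

The latent model of Mak and Wu (2019) is
$$u_j=\mathbf 1\{\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_j>0\},\qquad j=1,\dots,p, \tag{3}$$
where $Z,Z_1,\dots,Z_p$ are independent standard normals. Given $Z$, the $u_j$ are independent Bernoulli variables with mean $\mu=\Phi(\alpha Z)$, where $\alpha^2=\rho/(1-\rho)$.

We observe $n$ independent copies of $(x,y)$, where
$$y=f(x)+\xi,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^2\mid x]=\sigma_0^2,\qquad \mathbb E[e^{\xi^2/\sigma^2}\mid x]\le2. \tag{4}$$
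Here $\sigma\ge1$, and the constant $\sigma_0\le\sigma$ is unknown. The latent variables are not observed. Running times count arithmetic operations, and $C$ denotes a constant that may change from line to line.

### 2.3 Failure of inner-product search

A *statistical query* of tolerance $\tau$ submits a function $\psi(x,y)\in[-1,1]$ and receives an arbitrary number within $\tau$ of $\mathbb E\psi$ (Kearns, 1998). This models methods based on sample averages. We call such a method *efficient* if the number of queries and $1/\tau$ are polynomial in $p$.

The coordinate updates and screening rules of `cmenet` use the response only through inner products. Accordingly, an *inner-product query* returns $\mathbb E[y\varphi(x)]$ to within $\tau$, for a chosen function with $|\varphi|\le1$.

**Proposition 1 (Inner products are insufficient).** *Let the factors have any exchangeable distribution, let $p\ge2d$, and assume (4). Suppose a method makes $Q$ inner-product queries of tolerance $\tau$ and, for every $f\in\mathcal M(2^d,d)$, returns $h$ with $\max_x|h-f|<1/2$ with probability at least $2/3$. Then*
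$$Q/\tau^2\ \ge\ \tfrac23\tbinom{\lfloor p/2\rfloor}{d}-1.$$
*The same bound holds for general statistical queries if (4) is replaced by $y\in\{-1,+1\}$ and $\mathbb E[y\mid x]=f(x)$, with $|f|\le1$.*

A fast method must therefore use the response nonlinearly. The second statement shows that the constant variance in (4) cannot simply be dropped.

## 3 `cmegrow`: Heredity framework

### 3.1 Effect profiles

A *frequency path* consists of nondecreasing, continuously differentiable functions $\mu_1,\dots,\mu_p:(t_-,t_0]\to(0,1)$ that all tend to zero as $t\downarrow t_-$. We allow $t_-=-\infty$. Put $\omega=\min_j\mu_j(t_0)\{1-\mu_j(t_0)\}$. For model (3) we use $\mu_j(t)=t$ on $(0,1/2]$, so that $\omega=1/4$.

**Definition 2 (Profile and height).** The *profile* of a set $S$ in $g$, and its *height*, are
$$a_S(g;t)=\sum_{T\supseteq S}g_T\prod_{j\in T\setminus S}\mu_j(t),\qquad H_S(g)=\sup_{t_-<t\le t_0}|a_S(g;t)|.$$

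Expanding each monomial about the means gives
$$g=\sum_Sa_S(g;t)\prod_{j\in S}\{u_j-\mu_j(t)\}. \tag{5}$$
Thus $a_S(g;t)$ is the factorial effect of $S$ in a population with independent factors and frequencies $\mu_j(t)$. When $g$ is a squared residual, it is a dispersion effect.

### 3.2 Dispersion heredity

For $\epsilon\in(0,1)$, set
$$\theta=\frac{\epsilon^2(\omega/4)^d}{2m^3}. \tag{6}$$

**Theorem 1 (Dispersion heredity).** *Fix a frequency path. Let $r$ have all its monomials in $\mathcal D$, and suppose $\|r\|_1>\epsilon$. Then there is a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_k$, with $|S_i|=i$ and $0\le k\le2d$, such that:*

*(a) $H_{S_i}(r^2)>\theta$ for $i=1,\dots,k$;*

*(b) $|r_A|>\theta$ for some $A\subseteq S_k$.*

In words, whenever a fit is inadequate, a chain of visible dispersion effects leads, one factor at a time, to a sizable term of the residual. The essential point is that $1/\theta$ is polynomial in $s$ and $2^d$. Losing a factor of $s$ at each step would give only $s^d$.

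For example, take $r=(u_1-u_2)(u_3-u_4)$ and $\mu_j(t)=t$. Every main effect of $r$ vanishes at every $t$. However,
$$a_{\{1\}}(r^2;t)=2t(1-t)(1-2t),\qquad a_{\{1,3\}}(r^2;t)=(1-2t)^2,$$
so the chain $\{1\}\subset\{1,3\}$ reaches the monomial $u_1u_3$. Both profiles vanish at $t=1/2$, the only frequency available when $\rho=0$. Correlation makes the rest of each profile estimable.

## 4 `cmegrow`: Estimation framework

### 4.1 Algorithm statement

The algorithm uses coefficient estimates $\hat f_A$ and, for a current fit $h$, dispersion scores $\hat H_S(h)$. We construct both below.

> **Algorithm 1 (`cmegrow`).** Start with $\mathcal A=\{\emptyset\}$. Repeat the following steps until $\mathcal A$ does not change, then return $h$.
>
> 1. Set $h=\sum_{A\in\mathcal A}\hat f_Au^A$ and $\mathcal L_0=\{\emptyset\}$.
> 2. For $i=1,\dots,2d$, let $\mathcal L_i$ consist of the sets $S\cup\{j\}$ with $S\in\mathcal L_{i-1}$, $j\notin S$ and $\hat H_{S\cup\{j\}}(h)>\theta/2$.
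> 3. Add to $\mathcal A$ every subset $A$ of a member of $\bigcup_i\mathcal L_i$ that has $|A|\le d$ and $|\hat f_A|>\theta/2$.

We call the estimates *accurate* if the following two conditions hold.

- **(E1)** $|\hat f_A-f_A|\le\theta/2$ whenever $|A|\le d$.
- **(E2)** For every $h$ with monomials in $\mathcal D$ and $\|h\|_1\le3m$, and every $S$ with $1\le|S|\le2d$, we have $\hat H_S(h)>\theta/2$ if $H_S((f-h)^2)>\theta$, and $\hat H_S(h)\le\theta/2$ if $S\notin\mathcal D_2$.

**Proposition 2 (Correctness of the search).** *If the estimates are accurate, Algorithm 1 evaluates $O(m^3p+m^5)$ of them and returns $h$ with $\|h-f\|_1\le\epsilon$. Every nonempty monomial of $h$ is a monomial of $f$.*

### 4.2 Equicorrelated factors

Under (3), accurate estimates come from ordinary least squares. For $|S|\le2d$, let $N_S=\sum_{j\notin S}u_j$, and define the regressors
$$u^A\pi_i,\qquad \pi_i=\binom{N_S}{i}\Big/\binom{p-|S|}{i},\qquad A\subseteq S,\quad 0\le i\le2d. \tag{7}$$
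Write $\hat b_{A,i}$ for the fitted coefficients. With $y$ as the response, set $\hat f_S=\hat b_{S,0}$. With $(y-h)^2$ as the response, set $\hat H_S(h)=2\max_i|\hat b_{S,i}|$. The same sample is used throughout, and neither $\rho$ nor the noise level is an input.

**Theorem 2 (Recovery under equicorrelation).** *There is an absolute constant $C$ with the following property. Assume (3) and (4), with $0<\rho<1$, $p\ge4d$ and $f\in\mathcal M(s,d)$. Let $\epsilon,\delta\in(0,1)$, and suppose*
$$n\ \ge\ \Big\{\frac{s\,\sigma\,e^{\kappa}}{\epsilon(1-\rho)}\Big\}^{C}\log\frac p\delta.$$
*Then, with probability at least $1-\delta$, `cmegrow` stops within $(s2^d)^Cnp$ operations and returns $h$ with $\|h-f\|_1\le\epsilon$. On the same event, every nonempty monomial of $h$ is a monomial of $f$.*

The sample size is logarithmic in $p$, and the running time is nearly linear in $p$ at every order. Since $\kappa\le d+1/\rho$, the factor $e^{C\kappa}$ is polynomial in $p$ whenever $d=O(\log p)$ and $\rho\ge1/\log p$.

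### 4.3 CME screening and decision trees

**Corollary 1 (Screening).** *In Theorem 2, let $\beta_1,\dots,\beta_s$ be drawn independently from densities on $[-1,1]$ bounded by $L$. Retain the CMEs whose factor set is a monomial of $h$. With probability at least $1-\delta-sL\epsilon$, at most $sd4^d$ CMEs are retained, and they include all $s$ active ones.*

The bound on this list does not involve $p$. A penalized method can then choose among the CMEs that remain.

**Corollary 2 (Decision trees).** *Fix $\rho_0<1$ and $0\le\eta<1/2$, and assume (3) with $1/\log p\le\rho\le\rho_0$. Let the labels come from any $\pm1$-valued decision tree of depth $O(\log p)$, each flipped independently with probability $\eta$. Then, in time polynomial in $p$ and $\log(1/\delta)$, `cmegrow` returns an $h$ whose sign equals the tree at every input, with probability at least $1-\delta$.*

### 4.4 Unequal loadings and frequencies

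Theorem 1 does not require exchangeability. Consider the one-factor model
$$u_j=\mathbf 1\{\alpha_jZ+\nu_j+Z_j>0\},\qquad 1/R\le|\alpha_j|\le R,\qquad|\nu_j|\le R. \tag{8}$$
Its profiles are no longer polynomials, but they can be estimated by analytic continuation.

**Theorem 3 (Recovery under a one-factor model).** *Assume (4) and (8), with $f\in\mathcal M(s,d)$ and with $\sigma$, the $\alpha_j$ and the $\nu_j$ known. Let $\epsilon,\delta\in(0,1)$. There is a constant $C=C(R)$ such that, if*
$$n\ \ge\ p^2\,(s2^d\sigma/\epsilon)^{C\sqrt d}\,\log(2p/\delta),$$
*then, with probability at least $1-\delta$, Algorithm 1 with the estimates of Appendix E returns $h$ with $\max_x|h-f|\le\epsilon$ in time polynomial in $n$.*

When $s$, $2^d$, $\sigma$ and $1/\epsilon$ are polynomial in $p$, the cost is $p^{O(\sqrt d)}$, compared with about $p^d$ for enumeration.

## 5 The computational threshold

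We now show that (1) gives the correct boundary. In the next theorem $f$ takes values $\pm1$. The response is either $f(x)$ plus independent standard normal noise, or $f(x)$ with its sign flipped at a fixed rate $\eta\in(0,1/2)$.

**Theorem 4 (Hardness beyond the threshold).** *Fix $\rho_0<1$. There is $c=c(\rho_0)>0$ with the following property. Assume (3), with sequences $\rho=\rho(p)\in[0,\rho_0]$ and $d=d(p)\to\infty$ such that $\kappa/\log p\to\infty$. Consider the task of returning $h$ with $\mathbb E(h-f)^2\le c$, with probability at least $2/3$, for every $\pm1$-valued tree $f$ of depth at most $d$ with at most $p$ leaves.*

*(a) Every efficient statistical query method fails at this task for all large $p$.*

*(b) Suppose some polynomial-time algorithm performs the task, with $h$ computable in polynomial time. Then there is a constant $C$ such that, for every fixed $k$, an unknown product of $k$ out of $q$ independent balanced factors, observed with the same noise, can be identified in time $O(q^C)$ with probability $2/3-o(1)$.*

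Part (a) is unconditional. For flipped labels, the conclusion of (b) contradicts the usual conjecture that the time exponent for noisy $k$-sparse parities grows with $k$.

**Corollary 3 (Sharp threshold).** *Assume (3) with $\rho\le\rho_0<1$, let $d\to\infty$, and let the noise be standard normal. An efficient statistical query method attains mean squared error $c(\rho_0)$ over $\mathcal M(p,d)$ if and only if*
$$d\log\Big(2+\frac1{\rho d}\Big)=O(\log p).$$

The table gives three cases.

| Latent correlation $\rho$ | Tractable orders $d$ |
|---|---|
| between $1/\log p$ and $\rho_0$ | $O(\log p)$ |
| $(\log p)^{-2}$ | $O(\log p/\log\log p)$ |
| $p^{-a}$ with $a>0$ fixed, or $0$ | $O(1)$ |

The lower bound has two sources. When $\rho d$ is small, the frequency $\mu$ rarely moves far enough from $1/2$ to expose a long interaction. When $d\gg\log p$, a small tree can turn biased factors into nearly fair coins, which undoes the correlation.

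## 6 Conclusion and future work

Under the equicorrelated latent model with constant noise variance, CME models of logarithmic order can be fitted in polynomial time without assuming heredity. The quantity $\kappa$ marks exactly where efficient statistical query methods stop working.

The results have three limitations. First, the exponent in Theorem 2 has not been optimized, and we make no claim about performance at practical sample sizes. Second, we recover the regression function and a short list of candidate CMEs, but not a sparsest CME representation. Third, we do not know whether the exponent $\sqrt d$ in Theorem 3 is necessary, or whether a similar bound holds when the factors remain dependent given $Z$.

# Appendices

## A Proof of Proposition 1

For each $d$-subset $K$ of $\{1,\dots,\lfloor p/2\rfloor\}$, let $f_K=\prod_{i\in K}(u_{2i-1}-u_{2i})$. Write one of these differences as $(x_{2i-1}-x_{2i})/2$ and expand the product. This shows that $f_K\in\mathcal M(2^d,d)$.

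If $i\in K\triangle K'$, swapping factors $2i-1$ and $2i$ changes the sign of $f_Kf_{K'}$. By exchangeability the $f_K$ are orthogonal, and their norms are at most one. Bessel's inequality then shows that, for any $|\varphi|\le1$, at most $\tau^{-2}$ sets $K$ have $|\mathbb Ef_K\varphi|>\tau$.

Fix the method's random seed and answer every query with zero. These answers are valid for all but $Q/\tau^2$ sets $K$. The $f_K$ are distinct and integer-valued, so the resulting output is within distance less than $1/2$ of at most one of them. The success probability, averaged over $K$, is thus at most $(Q/\tau^2+1)/\binom{\lfloor p/2\rfloor}d$.

For a binary response, any query can be written as $\psi_0(x)+y\varphi(x)$ with $|\varphi|\le1$. Answer it with $\mathbb E\psi_0$ and repeat the argument. ∎

## B Proof of Theorem 1 and Proposition 2

**Lemma 1.** *Let $\mathcal L$ be any family of sets containing $\emptyset$, and let $\partial\mathcal L=\{S\cup\{j\}:S\in\mathcal L,\ 1\le j\le p\}\setminus\mathcal L$. For every $g$,*
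$$|a_\emptyset(g;t_0)|\le\sum_{S\in\mathcal L}|g_S|+\sum_{S\in\partial\mathcal L}H_S(g).$$

*Proof.* Differentiating Definition 2 gives $a_S'=\sum_{j\notin S}\mu_j'\,a_{S\cup\{j\}}$, a form of Russo's formula. Also, $a_S(g;t)\to g_S$ as $t\downarrow t_-$. Hence
$$a_S(g;t)=g_S+\sum_{j\notin S}\int_{t_-}^ta_{S\cup\{j\}}(g;v)\,\mu_j'(v)\,dv. \tag{9}$$
Define a polynomial $\bar g$ with nonnegative coefficients by setting $\bar g_S=|g_S|$ on $\mathcal L$, $\bar g_S=H_S(g)$ on $\partial\mathcal L$, and $\bar g_S=0$ elsewhere. We claim that
$$|a_S(g;t)|\le a_S(\bar g;t)\qquad\text{for all }t\text{ and all }S\in\mathcal L\cup\partial\mathcal L.$$
We use downward induction on $|S|$. If $S\in\partial\mathcal L$, then $|a_S(g;t)|\le\bar g_S\le a_S(\bar g;t)$. If $S\in\mathcal L$, every $S\cup\{j\}$ lies in $\mathcal L\cup\partial\mathcal L$. Since $\mu_j'\ge0$, the claim follows by comparing (9) for $g$ with (9) for $\bar g$, term by term.

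Finally, $a_\emptyset(\bar g;t_0)\le\sum_S\bar g_S$, because all frequencies are at most one. ∎

*Proof of Theorem 1.* Let $g=r^2$. Since $u_j^2=u_j$, we have $g_S=\sum_{A\cup B=S}r_Ar_B$. In particular, $H_S(g)=0$ for $S\notin\mathcal D_2$.

Let $\mathcal L$ be the family of endpoints of chains satisfying (a), including $\emptyset$. Its members lie in $\mathcal D_2$, so they have size at most $2d$. Every $S\in\partial\mathcal L$ has $H_S(g)\le\theta$, since otherwise it would extend a chain. By (2), $\sum_{S\in\partial\mathcal L}H_S(g)\le m^2\theta$.

Suppose that (b) fails for every such chain. Then
$$\sum_{S\in\mathcal L}|g_S|\le\sum_{A,B\in\mathcal D:\ A\cup B\in\mathcal L}|r_A||r_B|\le m^2\theta^2.$$
Lemma 1 now gives $a_\emptyset(g;t_0)\le2m^2\theta$.

The quantity $a_\emptyset(g;t_0)$ is the mean of $r^2$ under independent factors with frequencies $\mu_j(t_0)$. The terms of (5) are orthogonal under this law, so
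$$a_\emptyset(g;t_0)\ge\omega^d\sum_{S\in\mathcal D}a_S(r;t_0)^2.$$
Each product in the expansion (5) of $r$ has $\|\cdot\|_1$-norm at most $2^d$. By the Cauchy–Schwarz inequality,
$$\|r\|_1^2\le4^dm\sum_{S\in\mathcal D}a_S(r;t_0)^2\le2m^3(4/\omega)^d\theta=\epsilon^2.$$
This contradicts $\|r\|_1>\epsilon$. ∎

*Proof of Proposition 2.* By (E1), every set added in Step 3 is a monomial of $f$. Hence $\mathcal A\subseteq\mathcal D$, there are at most $m$ passes, and $\|h\|_1\le2m+m\theta/2\le3m$ throughout. By (E2), all the lists $\mathcal L_i$ lie in $\mathcal D_2$. Each pass therefore evaluates at most $m^2p$ scores and $m^24^d\le m^4$ coefficients.

Suppose $r=f-h$ has $\|r\|_1>\epsilon$ in the last pass. Take the chain and the set $A$ from Theorem 1. By (E2) and induction, $S_i\in\mathcal L_i$ for each $i$. Since $|r_A|>\theta$, (E1) shows that $A\notin\mathcal A$. Thus $f_A=r_A$, and so $|\hat f_A|>\theta/2$. Step 3 would then add $A$, a contradiction. ∎

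## C Proof of Theorem 2

Fix $S$ with $|S|\le2d$. Let $\psi$ be the vector of regressors (7). Its entries lie in $[0,1]$, and its dimension $J$ satisfies $J\le(2d+1)4^d\le m^4$. Put $\Gamma=\mathbb E\psi\psi^\top$.

**Step 1: the regressions are correctly specified.** Given $u_S$ and $N_S$, the positions of the ones outside $S$ form a uniformly random set of size $N_S$. For any $g$ of degree at most $2d$, it follows that
$$\mathbb E[g\mid u_S,N_S]=\sum_{A,i}b_{A,i}\,u^A\pi_i,\qquad b_{A,i}=\sum_{T:\ T\cap S=A,\ |T\setminus S|=i}g_T.$$
So any response $Y$ with $\mathbb E[Y\mid x]=g$ satisfies $\mathbb E[\psi Y]=\Gamma b$. Moreover,
$$b_{S,0}=g_S,\qquad a_S(g;t)=\sum_ib_{S,i}t^i,\qquad H_S(g)\le2\max_i|b_{S,i}|. \tag{10}$$

For $Y=y$ we have $g=f$. For $Y=(y-h)^2$, with $h$ as in (E2), assumption (4) gives $g=(f-h)^2+\sigma_0^2$. When $S\ne\emptyset$, the constant $\sigma_0^2$ does not affect the $b_{S,i}$, and these all vanish if $S\notin\mathcal D_2$. For both responses, $\|b\|_2\le\|g\|_1\le26(m\sigma)^2$.

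By (10), conditions (E1) and (E2) hold as soon as $\|\hat b-b\|_2\le\theta/4$ in all these regressions.

**Step 2: a lower bound on $\Gamma$.** We show that
$$\lambda_{\min}(\Gamma)\ge\lambda:=\sqrt{1-\rho}\;e^{-C\kappa}. \tag{11}$$
Let $(v_{A,i})$ be a unit vector, and put $V_A(t)=\sum_iv_{A,i}t^i$. Given $\mu$, the variable $\pi_i$ has mean $\mu^i$ and is independent of $u_S$. Jensen's inequality therefore gives
$$v^\top\Gamma v\ge\mathbb E\Big\{\sum_AV_A(\mu)u^A\Big\}^2.$$
Given $\mu$, the Gram matrix of $(u^A)_{A\subseteq S}$ is a Kronecker power of $\begin{pmatrix}1&\mu\\\mu&\mu\end{pmatrix}$. The least eigenvalue of this $2\times2$ matrix is at least its determinant divided by its trace, which exceeds $1/10$ for $\mu\in[1/4,3/4]$.

Let $w=\frac14\min(1,\sqrt{\rho d})$ and $I=[\frac12-w,\frac12+w]$. If $\Phi(z)\in I$, then $|z|\le4w$. Since $\alpha^2\ge\rho$, the density of $\mu$ at such a point is
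$$\alpha^{-1}\exp\{z^2/2-z^2/(2\alpha^2)\}\ge\sqrt{1-\rho}\;e^{-d/2}.$$
Therefore
$$v^\top\Gamma v\ge10^{-2d}\sqrt{1-\rho}\;e^{-d/2}\sum_A\int_IV_A^2. \tag{12}$$

Now expand a polynomial $V$ of degree at most $2d$ as $\sum_ic_iP_i((t-\frac12)/w)$, where the $P_i$ are the Legendre polynomials. Then $\int_IV^2=2w\sum_ic_i^2/(2i+1)$. By the three-term recurrence, the absolute coefficients of $P_i$ sum to at most $3^i$. Those of $P_i((t-\frac12)/w)$ thus sum to at most $(5/w)^i$. By Cauchy–Schwarz, the squared coefficients of $V$ sum to at most
$$(5/w)^{4d}\Big(\sum_i|c_i|\Big)^2\le(5/w)^{4d}\,\frac{(2d+1)^2}{2w}\int_IV^2.$$
Apply this to each $V_A$ in (12), and use $w^{-2}\le16\{2+1/(\rho d)\}$ and $2^d\le e^\kappa$. This proves (11).

**Step 3: sampling error.** We use Bernstein's inequality (Vershynin, 2018, Section 2.8). For i.i.d. variables of sub-exponential norm at most $K$, and $0<\zeta\le K$, the sample mean deviates from its expectation by more than $\zeta$ with probability at most $2\exp\{-n\zeta^2/(CK^2)\}$.

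Apply it to the entries of $\psi\psi^\top$ and $y^lu^B\psi$, for all $l\in\{0,1,2\}$ and $|S|,|B|\le2d$. There are at most $p^{Cd}$ such variables, each of sub-exponential norm at most $C(m\sigma)^2$. With probability at least $1-\delta$, all their sample means are accurate to within $\zeta\le1$, provided that
$$n\ge C(m\sigma)^4\zeta^{-2}d\log(p/\delta). \tag{13}$$

On this event, the sample Gram matrix satisfies $\|\hat\Gamma-\Gamma\|\le J\zeta$. Expanding $(y-h)^2$ shows that each entry of the sample mean of $\psi Y$ has error at most $(1+3m)^2\zeta\le16m^2\zeta$. This holds simultaneously for all $h$ in (E2), so the sample can be reused.

Take $\zeta=\lambda\theta/\{400m^4(m\sigma)^2\}$. Then $\lambda_{\min}(\hat\Gamma)\ge\lambda/2$, and the normal equations give
$$\|\hat b-b\|_2\le\frac2\lambda\Big\{16m^2\sqrt J\,\zeta+26(m\sigma)^2J\zeta\Big\}\le\frac\theta4.$$
By (6), (11) and $m\le se^\kappa$, the assumed sample size implies (13). Proposition 2 now gives the claims about $h$.

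For the running time, the row sums $\sum_ju_j$ are computed once, in $O(np)$ operations. Each regression then costs at most $m^Cn$ operations, and there are $O(m^3p+m^5)$ of them. ∎

## D Proof of Corollaries 1 and 2

On the event in Theorem 2, $h$ has at most $m$ monomials. Each is the factor set of at most $d2^{d-1}$ CMEs, which gives the size bound in Corollary 1.

Let $F$ be the factor set of $\phi_i$. Then $f_F$ equals $\pm2\beta_i$ plus terms independent of $\beta_i$, so $\mathbb P(|f_F|\le\epsilon)\le L\epsilon$. If $|f_F|>\epsilon$ and $\|h-f\|_1\le\epsilon$, then $h_F\ne0$. A union bound over $i$ proves Corollary 1.

In Corollary 2, the regression function is $1-2\eta$ times the tree, and it lies in $\mathcal M(2^d,d)$. The noise is bounded by 2 and has constant variance $4\eta(1-\eta)$, so (4) holds with $\sigma=3$. Apply Theorem 2 with $\epsilon=(1-2\eta)/2$, noting that $\kappa\le d+1/\rho=O(\log p)$. ∎

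## E Proof of Theorem 3

Constants in this proof depend only on $R$. The class $\mathcal M(s,d)$ is unchanged by relabeling the levels of a factor, so we may assume that every $\alpha_j>0$. Use the path $\mu_j(t)=\Phi(\alpha_jt+\nu_j)$ on $(-\infty,t_0]$, with $t_0=-R^2$.

Put $M=m\sigma/\epsilon$, so that $M\ge2^d$ and $\theta\ge M^{-C}$. Let $g$ be either $f$ or $(f-h)^2+\sigma_0^2$, with $h$ as in (E2). Then $\|g\|_1\le26M^2$. Choose $W=C_1\log M$, with $C_1$ so large that
$$26M^2e^{-W/(2R^2)}\le\theta/16\qquad\text{and}\qquad w_0:=W/(2\sqrt d)\ge1.$$
For $|S|\le2d$, define $F(w)=a_S(g;t_0-\sqrt w)$.

**Step 1: analyticity and the tail.** For $\operatorname{Re}w\ge0$, we have $\mu_j(t_0-\sqrt w)=\Phi(-z)$, where $z=\alpha_j\sqrt w+\alpha_jR^2-\nu_j$ lies in the sector $|\arg z|\le\pi/4$. The identity
$$\Phi(-z)=e^{-z^2/2}\int_0^\infty e^{-zv}\,d\Phi(v)$$
gives $|\Phi(-z)|\le1/2$ in this sector. So $F$ is analytic in the right half-plane, continuous on its closure, and bounded by $\|g\|_1$.

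For real $w\ge W$, all frequencies are at most $e^{-W/(2R^2)}$. Hence
$$|F(w)-g_S|\le\theta/16\qquad(w\ge W). \tag{14}$$

**Step 2: direct estimation on $[0,2w_0]$.** Let $P_t$ be the mass function of $u$ given $Z=t$, and let $P$ be its marginal mass function. By (5) and orthogonality,
$$a_S(g;t)=\mathbb E[g\,\Psi_{S,t}],\qquad\Psi_{S,t}(u)=\frac{P_t(u)}{P(u)}\prod_{j\in S}\frac{u_j-\mu_j(t)}{\mu_j(t)\{1-\mu_j(t)\}}.$$
The sample mean of $Y\Psi_{S,t}$, with $Y=y$ or $Y=(y-h)^2$, is therefore unbiased for $a_S(g;t)$.

Let $t=t_0-\sqrt w$ with $0\le w\le2w_0$. Then $\mu_j(t)\{1-\mu_j(t)\}\ge e^{-Cw_0}$. The Mills ratio bound gives $|\partial_v\log P_v(u)|\le Cp(1+|v|)$ for all $v$. Integrating $P_v(u)\,d\Phi(v)$ over $[t,t+1/p]$ thus yields $P(u)\ge p^{-1}e^{-Cw_0}P_t(u)$. Hence
$$|\Psi_{S,t}|\le p\,e^{Cdw_0}\le p\,M^{C\sqrt d}. \tag{15}$$

**Step 3: extrapolation to $(2w_0,W]$.** Let $N=\lceil W^2/w_0\rceil$, and take nodes $w_i=w_0(1+i/N)$ for $i=1,\dots,N$. The Blaschke product $B(z)=\prod_{i=1}^N(z-w_i)/(z+w_i)$ has modulus one on the imaginary axis.

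For $w\in(2w_0,W]$, apply the residue theorem to $2wF(z)/\{(z^2-w^2)B(z)\}$ in the right half-plane. Large semicircles contribute nothing in the limit. The imaginary axis contributes at most $\|g\|_1$ in modulus, because $\int_{\mathbb R}2w/(v^2+w^2)\,dv=2\pi$. Therefore
$$\Big|F(w)-\sum_{i=1}^N\ell_i(w)F(w_i)\Big|\le|B(w)|\,\|g\|_1,\qquad\ell_i(w)=\frac{2wB(w)}{(w^2-w_i^2)B'(w_i)}. \tag{16}$$
Since $|B(w)|\le(1-w_0/W)^N\le e^{-W}$, this error is at most $\theta/16$.

To bound the weights, note that
$$|B(w)|\le\frac{w-w_i}{w+w_i},\qquad|B'(w_i)|\ge\frac{(i-1)!\,(N-i)!}{2w_i\,(4N)^{N-1}}.$$
Together with $4ww_i\le(w+w_i)^2$, these give
$$\sum_i|\ell_i(w)|\le\frac{(8N)^{N-1}}{(N-1)!}\le(8e)^N\le M^{C\sqrt d}. \tag{17}$$
We estimate $F(w)$ by inserting the direct estimates of the $F(w_i)$ into the sum in (16).

**Step 4: accuracy and cost.** The profile is Lipschitz in $t$ with constant $2dR\|g\|_1$. So there is a grid of $M^C$ points in $[t_0-\sqrt W,t_0]$, including the endpoints, on which consecutive profile values, and all values between them, differ by at most $\theta/16$. Let $\hat H_S(h)$ be the largest absolute estimate on this grid. Let $\hat f_S$ be the estimate of $F(W)$ for $g=f$.

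Apply Bernstein's inequality, as in Appendix C, to the variables $y^lu^T\Psi_{S,t}$ with $l\le2$ and $T\in\mathcal D_2$. Here $t$ ranges over the nodes and the directly estimated grid points. By (15) and (17), the assumed sample size makes the sampling error of every grid estimate at most $\theta/16$, simultaneously over $S$ and $h$, with probability at least $1-\delta$.

Adding the grid, extrapolation and tail errors gives
$$|\hat f_S-f_S|\le\theta/2,\qquad|\hat H_S(h)-H_S((f-h)^2)|\le\theta/2,$$
the latter for $S\neq\emptyset$. Thus (E1) and (E2) hold, and Proposition 2 applies.

It remains to compute $P(u)=\int P_v(u)\,d\Phi(v)$ for each observation. A relative error of $n^{-C}$ suffices, by (15) and (17). Since $P(u)\ge e^{-Cp}$, the integral can be truncated to $|v|\le C\sqrt{p+\log n}$. The derivative bound in Step 2 then shows that a Riemann sum of polynomial length is accurate enough. All remaining steps take time polynomial in $n$. ∎

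## F Proof of Theorem 4 and Corollary 3

We construct a *gate* $G:\{0,1\}^{4a}\to\{0,1\}$ and a *coin* $\chi:\{0,1\}^D\to\{-1,+1\}$. The coin will be nearly fair, except at frequencies for which the gate is almost never open. Write $b(\mu)=\mathbb E[\chi\mid\mu]$ and $\gamma=\mathbb E[G\,|b(\mu)|]$. A quantity is *negligible* if it is $O(p^{-C})$ for every $C$.

**Lemma 2.** *There is $c=c(\rho_0)>0$ such that, under the assumptions of Theorem 4, the following holds for every fixed $k$ and all large $p$. There are a gate and a coin, the latter computed by a tree with $L$ leaves, for which $\gamma$ is negligible and*
$$a,D\le\log^2p,\qquad4a+kD\le d,\qquad16^aL^k\le p,\qquad\mathbb P(G=1)\ge10c.$$

*Proof.* Let $\Lambda=\min(\kappa/\log p,\ \log p)$, so that $\Lambda\to\infty$.

*Case 1: $d<\sqrt\Lambda\log p$.* Take $a=0$ and $G=1$. Let $\chi$ be the product of $D=\lfloor\min(d,\log p)/k\rfloor$ factors, so that $L=2^D$. The displayed conditions hold for any $c\le1/10$.

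If $\rho=0$, then $\gamma=0$. Otherwise put $\ell=\log\{2+1/(\rho d)\}=\kappa/d$. Then $\ell>\sqrt\Lambda$, so $\rho d\to0$. Since $d\to\infty$, we also have
$$D\ell\ge\frac{\min(d,\log p)\,\ell}{2k}\ge\frac{\sqrt\Lambda\log p}{2k}.$$
Using $|2\mu-1|\le\alpha|Z|$ and $\mathbb E|Z|^D\le D^{D/2}$, we obtain for large $p$
$$\gamma=\mathbb E|2\mu-1|^D\le(2\rho d)^{D/2}\le e^{-D\ell/4}.$$
This is negligible.

*Case 2: $d\ge\sqrt\Lambda\log p$.* We use a classical recursion for extracting a fair coin from biased ones (Hoeffding and Simons, 1970; Stout and Warren, 1984). Define $\chi_i$ on strings of length $2^i$ by $\chi_0=0$ and
$$\chi_{i+1}(u,u')=\begin{cases}\chi_i(u),&u\text{ is not constant},\\\chi_i(u'),&u\text{ is constant and }u'\text{ is not},\\u_1-u_1',&\text{both are constant}.\end{cases}$$
By induction, $\chi_i$ is zero on the two constant strings and $\pm1$ elsewhere. Also, $\mathbb E[\chi_i\mid\mu]=0$: the first two cases contribute zero by induction, and the third by symmetry.

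The recursion gives a tree for $\chi_i$ in which each constant string has its own leaf. Its number of leaves satisfies $L_0=2$ and $L_{i+1}=(L_i-2)+2L_i$. Hence $L_i=3^i+1$.

Let $D=2^i$ be the largest power of two not exceeding $\Lambda^{1/4}\log p$. Let $\chi$ be $\chi_i$ with its two zeros replaced by ones, so that $L\le D^2+1$. Take $a=\lfloor(\log_2p)/8\rfloor$, and set $G=1$ when its $4a$ inputs contain at least $a$ ones and at least $a$ zeros. The size and depth conditions then hold for large $p$.

By Chebyshev's inequality, $\mathbb P(G=1\mid\mu)\to1$ uniformly over $\mu\in[1/3,2/3]$. The probability of this interval is bounded below in terms of $\rho_0$, which determines $c$.

Finally, put $z=\min(\mu,1-\mu)$. Then
$$\mathbb P(G=1\mid\mu)\le16^az^a,\qquad b(\mu)=\mu^D+(1-\mu)^D\le2e^{-zD}.$$
Maximizing over $z$ gives $\gamma\le2(16a/D)^a$. This is negligible, because $a\asymp\log p$ and $a/D\to0$. ∎

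*The hard models.* Let $q=\lfloor\sqrt p\rfloor$. Reserve $4a$ factors for the gate, and $q$ further disjoint blocks of $D$ factors each. Let $v_i$ be the coin applied to block $i$. For each $k$-subset $K$ of $\{1,\dots,q\}$, define
$$g_K=G\prod_{i\in K}v_i,\qquad f_K=1-G+g_K.$$
By Lemma 2, $f_K$ is a $\pm1$-valued tree of depth at most $d$ with at most $p$ leaves. The gate and the coins are independent given $\mu$. So for $K\ne K'$,
$$|\mathbb Eg_Kg_{K'}|=\big|\mathbb E[G\,b(\mu)^{|K\triangle K'|}]\big|\le\gamma. \tag{18}$$

*Proof of (a).* We follow the counting argument of Blum et al. (1994). Suppose a method makes at most $p^C$ queries of tolerance $\tau=p^{-C}$, and fix $k>6C$.

Let $|\varphi|\le1$, and suppose $N$ sets $K$ satisfy $|\mathbb Eg_K\varphi|>\tau$. Summing these $g_K$ with suitable signs and using (18) gives $N^2\tau^2\le N+N^2\gamma$. Hence $N\le2/\tau^2$ for large $p$.

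For a query $\psi$, let $\psi_\pm(x)$ be its conditional mean given $x$ when $f(x)=\pm1$. Under $f_K$, the expectation of $\psi$ is a number independent of $K$ plus $\mathbb Eg_K\varphi$, where $\varphi=(\psi_+-\psi_-)/2$. Fix the method's random seed, and answer each query with that number. Clip the resulting output $h$ to $[-1,1]$, which cannot increase its error.

For all but $2(p^C+1)p^{2C}=o\big(\binom qk\big)$ sets $K$, these answers are valid and $|\mathbb Eg_Kh|\le\tau$. For such $K$,
$$\mathbb E(h-f_K)^2\ge\mathbb E[G(h-g_K)^2]\ge\mathbb P(G=1)-2\tau>c.$$
Averaging over the seed and over $K$ shows that the method succeeds with probability $o(1)$ for some $K$.

*Proof of (b).* Take $p=q^2$. Let $(v,y)$ be an observation with $v$ uniform on $\{-1,+1\}^q$ and $y$ a noisy version of $\prod_{i\in K}v_i$. We convert it into an observation from $f_K$. First draw $\mu$ and all factors outside the blocks. Then proceed as follows.

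- If $G=0$, draw the blocks given $\mu$, and replace $y$ by a fresh noisy version of $+1$.
- If $G=1$, redraw each block $i$ given $\mu$ until its coin equals $v_i$, stopping after $p$ attempts. Keep $y$.

Suppose $G=1$ and $|b(\mu)|\le1/2$. The attempts fail with probability at most $q(3/4)^p$. The true law of the coins given $\mu$ is within $q|b(\mu)|/2$ of uniform in total variation. If instead $|b(\mu)|>1/2$, we bound the distance by $1\le2q|b(\mu)|$. The converted observation is therefore within $q(3/4)^p+2q\gamma$ of a true observation from $f_K$. This is negligible, so the assumed algorithm returns $h$ with $\mathbb E(h-f_K)^2\le c$ with probability $2/3-o(1)$.

Given a new $v$, generate $x$ in the same way conditionally on $G=1$, and predict $\operatorname{sign}h(x)$. For uniform $v$, this prediction differs from $\prod_{i\in K}v_i$ with probability at most
$$c/\mathbb P(G=1)+o(1)\le1/10+o(1).$$
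Now compare the predictions at $v$ and at $v$ with coordinate $i$ flipped. This decides whether $i\in K$, with error probability at most $1/5+o(1)$. A majority vote over $O(\log q)$ repetitions for each $i$ identifies $K$. None of the time exponents depends on $k$. ∎

*Proof of Corollary 3.* Suppose $\kappa=O(\log p)$, and run `cmegrow` with $s=p$ and $\epsilon=\sqrt c$. By Appendix C, it needs only polynomially many expectations, each to inverse-polynomial accuracy. After truncating $y$ at a polynomial level and rescaling, these are statistical queries.

If $\kappa\ne O(\log p)$, then $\kappa/\log p\to\infty$ along a subsequence. The proof of Theorem 4(a) applies along that subsequence, and its trees belong to $\mathcal M(p,d)$. ∎
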